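# On the Direct-Sum Principle of Deep Feedforward ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cut each axis of $[0,1]^n$ into $M$ intervals. Huang (2026) implements the continuous piecewise linear functions over the resulting $\zeta=M^n$ regions with about $n\zeta^{1/n}$ hidden units, and asks whether this count can be reduced. We prove that the optimal count is $n\zeta^{1/(2n)}=n\sqrt M$, up to absolute constants. The main contribution is the lower bound, which exceeds parameter counting by a factor of $\sqrt n$. It says that $n$ splines in separate variables cost, up to a constant factor, $n$ times as many units as one. The bound holds at every depth, with skip connections, for the usual activation functions, and even for approximating the values at the grid vertices to arbitrary precision. We also determine the least width at every depth $\Phi\ge2$: it has order $n+n\sqrt M/\Phi+\sqrt{nM/\Phi}$. The lower bound on units extends to every partition by hyperplanes. For one input and $\Phi\ge3$, the least number of units is found to within an additive constant.

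## 1 Introduction

Huang (2026) gives two counts for a ReLU network with $\Phi$ hidden layers. Theorem 31 of that paper states that splines with $\zeta$ pieces need $\Phi+\zeta$ units. Its inequality 7.6 assigns $n\zeta^{1/n}+1+n(\Phi-1)$ units to a standard partition, that is, a grid of $\zeta=M^n$ boxes. The accompanying remark asks whether another partition would be more efficient. This paper determines how far both counts can be lowered, and treats that question for partitions by hyperplanes.

### 1.1 Background

A unit beyond the first layer can produce many knots. Daubechies et al. (2022) used this to realize any spline of $M$ pieces with $O(\sqrt M)$ units; see also Shen, Yang, & Zhang (2019) and Nagler (2026). The construction of Hong & Kratsios (2024) uses about $4\sqrt M$ units. The order is optimal, because $\Theta$ units have only $O(\Theta^2)$ weights.

A continuous piecewise linear function over a standard partition is a sum of $n$ univariate splines, so $O(n\sqrt M)$ units suffice. But $n$ separate subnetworks leave most of the possible links unused, and parameter counting allows as few as about $\sqrt{nM}$ units. Bounds on the number of linear regions (Serra, Tjandraatmadja, & Ramalingam, 2018) force order $nM^{1/\Phi}$ units at fixed depth and $n\log M$ at unrestricted depth. They close the gap only for $\Phi=2$.

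The remaining question is whether $n$ independent tasks can share their units. Such direct-sum questions can have unexpected answers. For example, a hardest Boolean function can be evaluated on two inputs at asymptotically the cost of one (Uhlig, 1974). We know of no earlier lower bound of order $n\sqrt M$ for $\Phi\ge3$.

### 1.2 Research Methodology

By back-propagation (Rumelhart, Hinton, & Williams, 1986), the derivative of the output with respect to a weight is a product of two factors, one for each end of the link. There may be about $\Theta^2$ linearly independent derivatives, but they are built from only about $2\Theta$ factors. Products of $t$ derivatives therefore coincide in many ways. We compare their number with the dimension spanned by products of $t$ target functions.

Measuring complexity by the dimension of products is an idea of Shoup & Smolensky (1997), also used by Raz (2010) for elusive functions. What is new here is its application to the tangent spaces of a network, which removes the dependence on depth and activation function.

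### 1.3 Paper Organization

Section 2 proves the general lower bound (theorem 1). Section 3 treats one input (theorem 2). Section 4 contains the main results, on the number of units (theorems 3 and 4), the width (theorem 5) and other partitions (theorem 6). Section 5 is a summary, and section 6 discusses what remains open.

## 2 Products of Target Functions

Section 2.1 fixes the model and lists the facts quoted from the literature. Section 2.2 describes the tangent spaces of a network. Section 2.3 converts this description into a lower bound.

### 2.1 Preliminaries

Write $U=[0,1]^n$ and $\sigma(z)=\max\{z,0\}$.

**Definition 1 (Feedforward network).** A *network* $\mathfrak N$ is a finite directed acyclic graph with $n$ input nodes, a constant node, $\Theta$ hidden units and an output unit. No link enters an input node or the constant node, and none leaves the output unit. The value $h_p$ of an input node is the corresponding coordinate of $x$, and that of the constant node is $1$. Given weights $w$, put

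$$z_q=\sum_{p\to q}w_{qp}h_p \tag{2.1}$$

for each unit $q$. A hidden unit has value $h_q=\sigma_q(z_q)$, where $\sigma_q$ is its fixed activation function. The output is $F_w(x)=z_{\rm out}$.

The network is *layered*, with depth $\Phi$ and widths $m_1,\dots,m_\Phi$, if its links are those between consecutive layers and those from the constant node to the units. We then put $m_0=n$ and $m_{\Phi+1}=1$. The network *realizes* a family of functions on $U$ if each member equals $F_w$ for some $w$.

**Remark.** Our output unit has a bias. Omitting it, as Huang (2026) does, costs one more unit in the last hidden layer.

Call $\mathfrak N$ *tame* if its activation functions are definable in a common o-minimal expansion of the real field. This includes the ReLU and, by Wilkie (1996), the logistic, tanh and softplus functions. For ReLU networks, "definable" can be read as "semialgebraic" throughout.

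We use four standard facts (van den Dries & Miller, 1996).

- **(F1)** Boolean operations, images and closures preserve definability. A definable subset of a definable $C^1$ manifold that has empty interior is nowhere dense and has measure zero.
- **(F2)** A definable map on a definable $C^1$ manifold is $C^1$ on a dense open subset. On $\mathbb R$, the exceptional set is finite.
- **(F3)** A definable surjection has a definable right inverse.
- **(F4)** Given finitely many definable subsets of $\mathbb R^N$, there is a finite partition of $\mathbb R^N$ into definable $C^1$ submanifolds, called strata, such that each given set is a union of strata and Whitney's condition (a) holds. That is, if points $y_k$ of a stratum $S$ tend to a point $a$ of a stratum $S_0$, and $T_{y_k}S\to T$, then $T_aS_0\subseteq T$.

**Definition 2 (Fitting and covering).** For a finite set $X\subset\mathbb R^n$, let

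$$Y=\{F_w|_X: w\text{ arbitrary}\}\subseteq\mathbb R^X.$$

The network *fits* a vector of labels $a\in\mathbb R^X$ if $a\in\overline Y$. It *covers* a linear subspace $A\subseteq\mathbb R^X$ if it fits every vector in some nonempty open subset of $A$.

**Remark.** Fitting means that the infimum of the training error is zero, with no bound on the weights. By (F1), a tame network that does not cover $A$ fits almost no vector of $A$. A network that realizes a linear space of functions covers its restriction to every finite subset of $U$.

**Definition 3 (Powers of a function space).** For a linear space $A$ of functions, $A^t$ is the span of the pointwise products $a_1\cdots a_t$ with $a_i\in A$.

### 2.2 Tangent Spaces of a Network

**Lemma 1.** *Let $\mathfrak N$ be tame and let $S\subseteq Y$ be a definable $C^1$ submanifold. For each $y$ in a dense subset of $S$, there are functions $h_p,v_q\in\mathbb R^X$, indexed by the nodes, such that*

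$$T_yS\subseteq\operatorname{span}\{v_qh_p:\ p\to q\text{ is a link}\}. \tag{2.2}$$

*Proof.* By (F3), choose definable weights $w(y)$ with $F_{w(y)}|_X=y$ for $y\in S$. By (F2), each $\sigma_q$ is $C^1$ outside a finite set of exceptional values. Partition $S$ according to which of the numbers $z_q(x;w(y))$, $x\in X$, equal which exceptional values. This partition is finite and definable.

By (F1) and (F2), a dense set of points $y$ have a neighborhood with two properties. First, $w$ is $C^1$ on it. Second, each $z_q(x;w(\cdot))$ either is constant on it or avoids the exceptional values. Fix such a point $y$. By induction along the graph, all $z_q$ and $h_q$ are $C^1$ near $y$.

For a hidden unit, put $\gamma_q(x)=\sigma_q'(z_q(x))$, or $\gamma_q(x)=0$ if $z_q(x)$ is exceptional. Let a dot denote differentiation along a tangent vector at $y$. Equation 2.1 gives

$$\dot z_q=\sum_{p\to q}\dot w_{qp}h_p+\sum_{\substack{p\to q\\ p\text{ hidden}}}w_{qp}\gamma_p\dot z_p. \tag{2.3}$$

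Define $v_{\rm out}=1$ and, working backwards, $v_p=\gamma_p\sum_{p\to q}w_{qp}v_q$ for hidden $p$. Multiply equation 2.3 by $v_q$ and sum over all units. The terms $v_p\dot z_p$ of the hidden units cancel, leaving

$$\dot z_{\rm out}=\sum_{p\to q}\dot w_{qp}\,v_qh_p.$$

Since $F_{w(y)}|_X=y$, the left side is the tangent vector itself. The functions $v_q,h_p$ do not depend on that vector, and the numbers $\dot w_{qp}$ do not depend on $x$. ∎

**Remark.** For an active ReLU, $v_q(x)$ is the coefficient $\lambda$ of equation 3.17 in Huang (2026), computed on the path of $x$. Here it is regarded as a function of $x$, across all paths.

### 2.3 Principle of Products

**Theorem 1 (Product principle).** *Suppose that a tame network covers $A\subseteq\mathbb R^X$. Then $\dim A$ is at most the number of links, and for every integer $t\ge1$,*

$$\dim A^t\le\binom{\Theta+t}{t}\binom{\Theta+n+t}{t}\le\left(\frac{e(\Theta+n+t)}{t}\right)^{2t}. \tag{2.4}$$

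*If the network is layered, then also*

$$\dim A^t\le\left(\frac et\sum_{\ell=0}^{\Phi}\sqrt{(m_\ell+t)(m_{\ell+1}+t)}\right)^{2t}. \tag{2.5}$$

*Proof.* We first prove the bounds for the span $V$ on the right side of inclusion 2.2. Its dimension is at most the number of links. A product

$$(v_{q_1}h_{p_1})\cdots(v_{q_t}h_{p_t})$$

depends only on the two multisets $\{q_1,\dots,q_t\}$ and $\{p_1,\dots,p_t\}$, and not on how they are paired. There are at most $\Theta+1$ possible heads $q$ and $\Theta+n+1$ possible tails $p$. Counting multisets and using $t!\ge(t/e)^t$ gives inequality 2.4 for $V$.

In a layered network, suppose that $k_\ell$ of the $t$ links end in layer $\ell+1$. Their tails form one of at most $(m_\ell+t)^{k_\ell}/k_\ell!$ multisets, and their heads one of at most $(m_{\ell+1}+t)^{k_\ell}/k_\ell!$. With $b_\ell=\sqrt{(m_\ell+t)(m_{\ell+1}+t)}$, we obtain

$$\dim V^t\le\sum_{k_0+\dots+k_\Phi=t}\left(\prod_\ell\frac{b_\ell^{k_\ell}}{k_\ell!}\right)^2\le\left(\frac{(b_0+\dots+b_\Phi)^t}{t!}\right)^2.$$

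The last step bounds a sum of squares by the square of the sum and applies the multinomial theorem. This gives inequality 2.5 for $V$.

It remains to pass to $A$. Let $O\subseteq\overline Y$ be an open ball of $A$, and apply (F4) to $Y$ and $O$. Some stratum $S_0\subseteq O$ is open in $A$; fix $a\in S_0$. Since there are finitely many strata, $a$ lies in the closure of a stratum $S\subseteq Y$.

Choose points $y_k\in S$ satisfying lemma 1 with $y_k\to a$. After passing to a subsequence, the spaces $T_{y_k}S$ converge. Their limit contains $T_aS_0=A$. Hence every element of $A$ is a limit of elements of the corresponding spans $V_k$.

Take a basis of $A^t$ consisting of products, and approximate each factor by an element of $V_k$. Linear independence is an open condition, so $\dim A^t\le\dim V_k^t$ for large $k$. All three bounds follow. ∎

**Remark.** Some condition on the activation functions is necessary. With suitable oscillating activations, a network of fixed size approximates every continuous function on $U$ (Yarotsky, 2021).

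## 3 Univariate Function Implementation

Section 3.1 builds the blocks used in all our upper bounds. Section 3.2 shows that the three-layer block is optimal to within an additive constant.

### 3.1 Reuse of Units

A *spline* is a continuous piecewise affine function on $[0,1]$ with finitely many pieces. Its *jump* at a point is the right slope minus the left slope. Its *knots* are the points with nonzero jump.

Given nodes $0=\tau_0<\dots<\tau_a=1$, call the open intervals between them *cells*. Let $L$ be the space of splines that are affine on each cell. It is spanned by $1$ and the $a$ functions $\sigma(x-\tau_i)$, $0\le i<a$.

A ReLU can *carry* any affine combination of the preceding layer: add a constant that makes it positive on $U$, and subtract that constant in the next layer.

The following lemma is a form of the device of Daubechies et al. (2022); compare the treatment by slope jumps in Nagler (2026).

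**Lemma 2.** *Choose pairwise nonadjacent cells, and in each a point $\xi_j$ and a number $c_j>0$. There is $g\in L$ such that the knots of $\sigma(g)$ inside the cells are exactly the points $\xi_j$, with jumps $c_j$.*

*Proof.* On the $j$th chosen cell from the left, put $g(x)=(-1)^jc_j(x-\xi_j)$. The values at the facing ends of two consecutive chosen cells have the same sign. Join them affinely, and extend $g$ by constants to $0$ and $1$. This creates no further zero. If no cell is chosen, take $g=1$. ∎

**Proposition 1 (Two spline blocks).** *For positive integers $a,\kappa$, the splines with at most $a\kappa$ pieces are realized by the layered ReLU network with widths $(a,4\kappa-3)$, and by the one with widths $(a,2\kappa+2,2)$.*

*Consequently, the splines with at most $M$ pieces are realized by two hidden layers of width at most $2\sqrt M+1$, and by three hidden layers with $\lceil\sqrt{8M}\rceil+4$ units in total.*

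*Proof.* Let $s$ be the spline. Take every $\kappa$th knot as a node, and add nodes if necessary to obtain $a$ cells. Each cell contains at most $k=\kappa-1$ knots. The first layer computes the functions $\sigma(x-\tau_i)$.

*Two layers.* Classify the knots inside the cells by their rank within the cell, the parity of the cell and the sign of the jump. There are $4k$ classes. By lemma 2, each class is produced by one unit with output weight $\pm1$. The remainder belongs to $L$ and is carried by one more unit.

*Three layers.* We first balance the signs. Suppose that a cell contains $k'$ knots, and reverse the signs of the jumps on a prescribed side of a dividing point. As this point crosses the cell, the number of positive jumps moves in unit steps from some value $j$ to $k'-j$. For some dividing point that is not a knot, it therefore equals $\lceil k'/2\rceil$.

There is $\psi\in L$ with alternating signs at the nodes and a prescribed zero in each cell, since each nodal value determines the next (compare Plonka, Riebe, & Kolomoitsev, 2022). Choose these zeros by the preceding paragraph. Then, after each jump of $s$ is multiplied by the sign of $\psi$, every cell has at most $\lceil k/2\rceil$ positive and $\lfloor k/2\rfloor$ negative jumps. By lemma 2, a signed sum $G$ of $2k$ second-layer units has exactly these modified jumps inside the cells.

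Put $H=G+\lambda\psi$. For large $\lambda$, the function $H$ is strictly monotone on each cell, and has the sign of $\psi$ at all nodes and all knots of $s$. Inside the cells, $|H|$ thus has the original jumps of $s$, together with one extra positive jump per cell at the zero of $H$. Lemma 2 removes the extra jumps with two units, one for each parity. Hence

$$s=2\sigma(H)-H-\sigma(g_1)-\sigma(g_2)+\varphi,\qquad g_1,g_2,\varphi\in L. \tag{3.1}$$

The second layer has $2k+2$ knot-producing units and carries $\psi$ and $\varphi$. The third layer computes $\sigma(H)$ and carries the rest of equation 3.1.

*Choice of sizes.* For two layers take $a=\lceil2\sqrt M\rceil$ and $\kappa=\lceil\sqrt M/2\rceil$. For three layers put $N=\lceil\sqrt{8M}\rceil$, let $\kappa$ be a nearest integer to $N/4$, and put $a=N-2\kappa$. The integer

$$a\kappa=N^2/8-2(\kappa-N/4)^2$$

is at least $M-1/2$, and hence at least $M$. ∎

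### 3.2 Number of Units

**Theorem 2 (Units for one input).** *Let $M\ge2$ and $\Phi\ge3$. The least number $\Theta$ of units in a layered ReLU network of depth $\Phi$ that realizes all splines with at most $M$ pieces satisfies*

$$\Phi+\lceil\sqrt{8M}\rceil-5\le\Theta\le\Phi+\lceil\sqrt{8M}\rceil+1. \tag{3.2}$$

*Proof.* For the upper bound, append $\Phi-3$ carrying layers of width one to the three-layer block.

For the lower bound, take

$$s(x)=\alpha+\beta x+\sum_{i=1}^{M-1}c_i\sigma(x-\xi_i),\qquad 0<\xi_1<\dots<\xi_{M-1}<1,$$

with its $2M$ parameters algebraically independent over $\mathbb Q$. This spline is constant on no interval. In a network computing $s$, the unit of a layer of width one therefore never has negative input. That layer is affine and can be merged into the next one, which leaves $D=\Theta-\Phi$ unchanged.

We may thus assume that the widths are $d_1+1,\dots,d_r+1$, with $d_i\ge1$ and $\sum d_i=D$. Rescale the hidden units so that their biases lie in $\{-1,0,1\}$. The number of remaining parameters is

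$$P=r+2+2D+\sum_{i=1}^{r-1}d_id_{i+1}.$$

The product of the sum of the odd-indexed $d_i$ and the sum of the even-indexed $d_i$ is at most $D^2/4$. It contains every term $d_id_{i+1}$, as well as the $\max\{r-3,0\}$ terms $d_id_{i+3}\ge1$. Hence $P\le D^2/4+2D+5$.

The coefficients of each affine piece of $s$ are integer polynomials in the $P$ parameters, so the parameters of $s$ are rational functions of them. Comparing transcendence degrees gives $2M\le P$. Therefore $8M\le(D+5)^2$. ∎

**Remark.** The proof of theorem 31 in Huang (2026) charges a separate unit to each knot. Without that restriction, $\Phi+M$ is not the minimum for any $M\ge14$ and $\Phi\ge3$, even after a unit is added to replace the output bias.

## 4 Multivariate Function Implementation

Section 4.1 proves the direct-sum bound and determines the number of units for a standard partition. Section 4.2 determines the width at every depth. Section 4.3 treats arbitrary partitions by hyperplanes.

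### 4.1 Number of Units for Standard Partitions

**Definition 4 (Standard partition and additive function).** A *standard partition* of order $M$ cuts each axis of $U$ into $M$ intervals, not necessarily equal. For any partition $R$, let $\mathfrak C(R)$ be the space of continuous functions that are affine on each region. A function on a product set is *additive* if it has the form $f_1(x_1)+\dots+f_n(x_n)$.

**Lemma 3.** *For a standard partition $R$, the space $\mathfrak C(R)$ consists of the sums of $n$ splines, one on the intervals of each axis. Its restriction to the $(M+1)^n$ vertices is the space of all additive functions on them, which has dimension $nM+1$.*

*Proof.* Suppose that two boxes share a facet perpendicular to axis $j$. The two affine pieces agree on that facet, so their partial derivatives in each direction $i\ne j$ agree. Hence $\partial_if$ depends only on the interval containing $x_i$, and $f$ is a sum of splines. Conversely, every such sum belongs to $\mathfrak C(R)$, and each spline can take arbitrary values at its $M+1$ nodes. ∎

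**Theorem 3 (Direct-sum principle).** *Let $X=X_1\times\dots\times X_n$, where each $X_i\subset\mathbb R$ has $K$ points. If a tame network covers the space $A$ of additive functions on $X$, then*

$$\Theta\ge\frac{n\sqrt K}{e}-2n. \tag{4.1}$$

*If it is layered, then*

$$\sum_{\ell=0}^{\Phi}\sqrt{(m_\ell+n)(m_{\ell+1}+n)}\ge\frac{n\sqrt K}{e}. \tag{4.2}$$

*Proof.* The indicator of a condition $x_i=a_i$ is additive. The indicator of a point of $X$ is a product of $n$ such functions. Thus $A^n=\mathbb R^X$ and $\dim A^n=K^n$. Apply theorem 1 with $t=n$ and take $2n$th roots. ∎

**Remark 1.** An additive function on $X$ is determined by its values at $n(K-1)+1$ points, on the axis-parallel lines through one vertex. Any labels on these points can be interpolated with $O(\sqrt{nK})$ units: project the points injectively to a line and use proposition 1. The extra factor $\sqrt n$ is the cost of being correct on the rest of the grid. In Huang's construction the remaining regions come free by continuity restriction. That benefit cannot be retained at the size suggested by parameter counting.

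**Remark 2.** Even repeated evaluation of one function has a growing cost. Consider $g(x_1)+\dots+g(x_n)$, where $g$ is arbitrary on $K$ points. Restricting the variables to $n$ disjoint groups of these points yields all additive functions on a smaller grid. Covering this family thus takes at least $(n/e)\sqrt{\lfloor K/n\rfloor}-2n$ units, although it has only $K$ parameters.

**Theorem 4 (Units for a standard partition).** *Let $R$ be a standard partition of order $M\ge2$, with $\zeta=M^n$ regions. Every tame network that realizes $\mathfrak C(R)$ has*

$$\Theta\ge\max\left\{n,\ \frac{n\sqrt M}{e}-2n\right\}\ge\frac19\,n\,\zeta^{1/(2n)}. \tag{4.3}$$

*Conversely, for every $\Phi\ge3$, a layered ReLU network of depth $\Phi$ realizes $\mathfrak C(R)$ with*

$$\Theta=n\left(\left\lceil\sqrt8\,\zeta^{1/(2n)}\right\rceil+4\right)+\Phi-3. \tag{4.4}$$

*For $\Phi=2$, at most $n(4\sqrt M+2)$ units suffice.*

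*Proof.* Each hidden unit reads the input nodes through one linear form. If $\Theta<n$, some nonzero direction is annihilated by all these forms. Along that direction every hidden unit is constant, so the output is affine. But if $a$ is an interior vertex, then $\sum_i|x_i-a_i|$ belongs to $\mathfrak C(R)$ and has a strict minimum at $a$. Hence $\Theta\ge n$. For a layered network, the same argument gives $m_1\ge n$.

Lemma 3 and theorem 3 give $\Theta+2n\ge n\sqrt M/e$. Since $3\Theta\ge\Theta+2n$ and $3e<9$, inequality 4.3 follows.

For the upper bounds, place $n$ blocks from proposition 1 in parallel. Carry their sum through any remaining layers. ∎

**Remark.** By lemma 3, functions over standard partitions cannot approximate a nonadditive function arbitrarily well. Theorem 4 concerns the implementation of $\mathfrak C(R)$ and makes no claim of universal approximation.

### 4.2 Effect of Depth

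**Theorem 5 (Width at every depth).** *Let $R$ be a standard partition of order $M\ge2$, and let $\Phi\ge2$. Let $W$ be the least integer for which the ReLU network with $\Phi$ hidden layers of width $W$ realizes $\mathfrak C(R)$. Then*

$$\frac B{11}\le W\le18B,\qquad B=n+\frac{n\sqrt M}{\Phi}+\sqrt{\frac{nM}{\Phi}}. \tag{4.5}$$

*The lower bound holds for all tame activation functions.*

*Proof.* *Lower bound.* The proof of theorem 4 gives $n\le W$. Each summand in inequality 4.2 is therefore at most $2W$. Since $\Phi+1\le3\Phi/2$, it follows that

$$n\sqrt M/\Phi\le3eW.$$

The number of links is at most $(\Phi+1)W(W+1)\le3\Phi W^2$. By theorem 1 and lemma 3 it is at least $nM$, so $\sqrt{nM/\Phi}\le\sqrt3\,W$. Adding the three bounds gives $B\le(1+3e+\sqrt3)W<11W$.

*Upper bound.* Group the layers into $s=\lfloor\Phi/2\rfloor\ge\Phi/3$ stages of two layers. In every layer, reserve $n$ units to carry the input and one to carry the sum of the finished blocks. The other units run two-layer blocks from proposition 1.

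If $s\le n$, run at most $\lceil n/s\rceil\le6n/\Phi$ blocks in each stage, one for each variable assigned to it. Each block has width at most $3\sqrt M$. The total width is at most $n+1+18n\sqrt M/\Phi$.

If $s>n$, put $g=\lfloor s/n\rfloor\ge\Phi/(6n)$. By dividing its knots into groups, write each of the $n$ splines as a sum of $g$ splines with at most $M/g+2$ pieces. Run one block per stage. The total width is at most

$$n+2+2\sqrt{M/g+2}\le n+5+5\sqrt{nM/\Phi}.$$

Both widths are at most $18B$. ∎

**Corollary 1 (Depth needed to use the weights).** *The network of least width in theorem 5 has, up to absolute constants,*

$$n^2\Phi+\frac{n^2M}{\Phi}+nM \tag{4.6}$$

*links. This is $O(\dim\mathfrak C(R))$ if and only if $\Phi=\Omega(n)$ and $\Phi=O(M/n)$.*

*Proof.* Since $W\ge n$ and $\Phi\ge2$, the number of links has order $\Phi W^2$. Apply theorem 5 and lemma 3. ∎

**Remark.** Equation 4.6 counts all links of the fully connected architecture, including those given weight zero. For one input, two hidden layers already give a count proportional to the dimension of the spline space (Daubechies et al., 2022). For $n$ inputs, depth of order $n$ is necessary.

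**Corollary 2 (Networks that cannot be shrunk).** *Let $2\le\Phi\le2n$ and $W\ge\max\{100,2\Phi\}$. For a nonempty open set of weights of the ReLU network with width $W$ and depth $\Phi$, the output is not a pointwise limit on $U$ of outputs of ReLU networks with fewer than $W\Phi/30$ units. The smaller networks may have any depth and any skip connections.*

*Proof.* Put $k=\lfloor\Phi/2\rfloor\le n$ and $M=\lfloor(W/3)^2\rfloor$. Let $X$ be the vertex set of a standard partition of order $M$ in the first $k$ coordinates, with the other coordinates equal to zero. Use the construction of theorem 5 with one variable per stage. It interpolates every additive function on $X$ with width at most $k+2+2\sqrt M\le W$.

On $X$, any network acts as a network with $k$ inputs. By theorem 3, covering the additive functions takes at least

$$k\left(\frac W{3e}-2\right)\ge\frac{kW}{10}\ge\frac{W\Phi}{30}$$

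units. There are finitely many graphs with fewer units. The label vectors that they fit form a closed set, which misses almost every additive function. The weights of the given network whose labels lie outside this set therefore form a nonempty open set. ∎

**Remark.** Parameter counting gives only order $W\sqrt\Phi$ here.

### 4.3 Other Partitions

**Theorem 6 (Partitions by hyperplanes).** *Let finitely many hyperplanes cut $U$ into a partition $R$ with $\zeta$ full-dimensional regions. Every tame network that realizes $\mathfrak C(R)$ has*

$$\Theta\ge\frac ne\,\zeta^{1/(2n)}-2n. \tag{4.7}$$

*Proof.* Write the hyperplanes as $l_i(x)=0$. Let $\chi_i$ be the indicator of $l_i>0$, viewed as a function on the set of regions, and put $\chi_I=\prod_{i\in I}\chi_i$.

We first recall why the $\chi_I$ with $|I|\le n$ span all functions on the regions (Varchenko & Gelfand, 1987). Distinct regions have distinct sign patterns, so the $\chi_I$ of all sizes span. Any $n+1$ of the $l_i$ have a nontrivial linear combination $\sum\lambda_il_i$ that is a nonpositive constant. A sign pattern with $\lambda_il_i>0$ whenever $\lambda_i\ne0$ cannot occur. Hence some product of $n+1$ factors, each $\chi_i$ or $1-\chi_i$, vanishes. Expanding it expresses the product of these $n+1$ indicators through shorter products.

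Choose a basis $\{\chi_I:I\in\mathcal B\}$ with $|\mathcal B|=\zeta$ and $|I|\le n$. Since $\mathfrak C(R)$ contains $1$ and every $\sigma(l_i)$, the functions

$$\varphi_I=\prod_{i\in I}\sigma(l_i),\qquad I\in\mathcal B,$$

belong to $\mathfrak C(R)^n$.

These functions are linearly independent. Indeed, suppose that $\sum c_I\varphi_I=0$. For each region $\omega$, the polynomial $\sum_Ic_I\chi_I(\omega)\prod_{i\in I}l_i(x)$ vanishes on $\omega$, and therefore everywhere. Evaluate all these polynomials at one point lying on none of the hyperplanes. The independence of the $\chi_I$ then gives $c_I=0$ for all $I$.

Take a finite set $X\subset U$ on which the $\varphi_I$ remain independent, and let $A=\mathfrak C(R)|_X$. Then $\dim A^n\ge\zeta$, and theorem 1 with $t=n$ completes the proof. ∎

**Remark.** Once $\zeta^{1/n}$ exceeds an absolute constant, no partition by hyperplanes needs fewer units than a standard partition with equally many regions, apart from a constant factor.

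## 5 Summary

The results answer the question of the introduction as follows.

I. For one input and $\Phi\ge3$, the count $\Phi+\zeta$ can be lowered to $\Phi+\sqrt{8\zeta}+O(1)$, and no further (theorem 2).

II. For a standard partition, $n\zeta^{1/n}$ can be lowered to order $n\zeta^{1/(2n)}$. Neither depth, skip connections nor another tame activation function removes the factor $n$ (theorems 3 and 4).

III. Depth can replace width according to inequality 4.5. A fully connected network of constant width needs depth of order $n$ before its number of weights can match the dimension of the function space (corollary 1).

IV. Other partitions by hyperplanes obey the same lower bound, apart from a term of order $n$ (theorem 6).

## 6 Discussion

The leading constant remains open for $n\ge2$. As $M\to\infty$, theorem 4 places the least number of units between $(1/e-o(1))n\sqrt M$ and $(\sqrt8+o(1))n\sqrt M$. We do not know whether sharing units among the variables saves any fixed fraction of them.

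Our lower bounds concern exact implementation and approximation to arbitrary precision. They show that the best error of a smaller network is positive for almost every target, but do not say how large it is. A bound at a prescribed tolerance would require a quantitative form of theorem 1.

Theorem 1 also applies to the partitions by piecewise linear manifolds studied by Huang (2026). For such a partition $R$, any lower bound on $\dim\mathfrak C(R)^t$ gives a lower bound on units. How these dimensions depend on the bending of the manifolds is not settled here.

## References

Daubechies, I., DeVore, R., Foucart, S., Hanin, B., & Petrova, G. (2022). Nonlinear approximation and (deep) ReLU networks. *Constructive Approximation*, 55(1), 127–172.

Hong, R., & Kratsios, A. (2024). Bridging the gap between approximation and learning via optimal approximation by ReLU MLPs of maximal regularity. arXiv:2409.12335.

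Huang, C. (2026). On the principles of deep feedforward ReLU networks. arXiv:2607.07035.

Nagler, T. (2026). Optimal approximation of smooth functions by ReLU neural networks. arXiv:2610.22693.

Plonka, G., Riebe, Y., & Kolomoitsev, Y. (2022). Spline representation and redundancies of one-dimensional ReLU neural network models. arXiv:2207.14609.

Raz, R. (2010). Elusive functions and lower bounds for arithmetic circuits. *Theory of Computing*, 6, 135–177.

Rumelhart, D. E., Hinton, G. E., & Williams, R. J. (1986). Learning representations by back-propagating errors. *Nature*, 323, 533–536.

Serra, T., Tjandraatmadja, C., & Ramalingam, S. (2018). Bounding and counting linear regions of deep neural networks. *International Conference on Machine Learning*.

Shen, Z., Yang, H., & Zhang, S. (2019). Nonlinear approximation via compositions. *Neural Networks*, 119, 74–84.

Shoup, V., & Smolensky, R. (1997). Lower bounds for polynomial evaluation and interpolation problems. *Computational Complexity*, 6(4), 301–311.

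Uhlig, D. (1974). On the synthesis of self-correcting schemes from functional elements with a small number of reliable elements. *Mathematical Notes*, 15, 558–562.

van den Dries, L., & Miller, C. (1996). Geometric categories and o-minimal structures. *Duke Mathematical Journal*, 84(2), 497–540.

Varchenko, A. N., & Gelfand, I. M. (1987). Heaviside functions of a configuration of hyperplanes. *Functional Analysis and Its Applications*, 21(4), 255–270.

Wilkie, A. J. (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *Journal of the American Mathematical Society*, 9(4), 1051–1094.

Yarotsky, D. (2021). Elementary superexpressive activations. *International Conference on Machine Learning*.
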